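# The Limits of Decomposition in Dynamic Cross-Selling with Lost Sales

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer that cross-sells offers the buyer of one product a second product at a dynamically chosen price. Netessine, Savin and Xiao showed that, with fixed packaging complements and emergency replenishment, this problem splits into single-product dynamic programs. We ask how much of that tractability can be recovered when unmet demand is lost. Our setting has $N$ decision epochs, stationary arrivals, product prices of at most 1, and finitely supported package reservation prices not exceeding the sum of the two product prices. The number of products is part of the input.

For every $\delta>0$, estimating the optimal revenue within $N^{1-\delta}$ is PSPACE-hard. This holds even when all product prices are equal, the packaging graph is a forest of depth two, and every complement has one unit of stock. Under the Exponential Time Hypothesis, there is a constant $C$ such that no polynomial-time algorithm guarantees error $N/(\log N)^C$. This bound is tight up to the value of $C$: for any static packaging, error $N/(\log N)^{1/25}$ is attainable in polynomial time.

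## 1 Introduction

An online retailer can propose an add-on only to a customer who is buying something. When a product sells out and its customers leave, the offers that would have been made to them disappear too. The value of one product's stock therefore depends on the stock of the products that bring it customers.

Netessine, Savin and Xiao [11] compared two responses to a stock-out. In their Emergency Replenishment (ER) model, missing units are procured at a cost. They proved that, under any static packaging, its value function is a sum of single-product functions, so the model can be solved exactly in polynomial time. In their Lost Sales (LS) model the customer is turned away, and separability fails. For that model they gave separable bounds and several heuristics, some of which were nearly optimal in three-product experiments.

These findings leave room for hope. Under static packaging each product has at most one complement, so each component of the packaging graph has at most one cycle. Many network problems are easy on such graphs. One might expect a richer decomposition to solve the LS model, or at least to approximate it to any accuracy at polynomial cost. We show that it cannot, unless P = PSPACE.

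The paper has three results. The first is a construction in which the value of one shared unit reproduces a prescribed sum of squares of the other products' inventories, up to an affine function, a balancing term and a small error. The second uses it to prove that the LS model has no fully polynomial approximation scheme, even on a single tree of depth two, unless P = PSPACE. The third is an approximation scheme that comes close to this limit. Under the Exponential Time Hypothesis, the best additive error that polynomial time can guarantee in the setting of Section 2 lies between $N/(\log N)^C$ and $N/(\log N)^{1/25}$.

After a review of earlier work, Section 2 sets up the model. Section 3 presents the lower bounds, Section 4 the algorithm, and Section 5 the conclusions. Proofs are in the Appendix.

### 1.1 Related literature

Later work on cross-selling has pursued other questions. Aydin and Ziya [3] study the pricing of a promotional product offered after a purchase. Chen et al. [4] derive competitive ratios for checkout recommendations with limited stock. Simchi-Levi et al. [15] give a fully polynomial approximation scheme for add-on discounts without inventories. We know of no earlier complexity result for the LS model.

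The closest lower bounds concern online matching. Building on games against nature [12], Papadimitriou et al. [13] prove that the optimal online policy is PSPACE-hard to approximate. We borrow their outline: early customers set variables by consuming single units, and rare late customers evaluate the assignment. Their instances prescribe the order of arrivals and store the formula in the graph. We have stationary arrivals and a tree, so neither device is available.

Teng and Yang [17] recently proved APX-hardness for matching with i.i.d. arrivals. They use rare requests to reward a cut, on a graph that mirrors the input graph. They also prove that exact optimization is #P-hard for the prophet secretary problem, a relative of our star instances that has an approximation scheme [5]. That reduction relies on exponentially small quantities. Ours gives PSPACE-hardness with i.i.d. arrivals, on a tree, with polynomially bounded data and an inverse-polynomial gap. The matching lower bounds have constant gaps, whereas Section 4 shows that error $\varepsilon N$ is attainable here for every fixed $\varepsilon$.

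Our algorithm combines familiar tools: separators [9], linear programming relaxations of weakly coupled dynamic programs [1], and the idea of treating small capacities exactly and large ones in expectation [2].

## 2 Modeling package pricing under lost sales

There are $m$ products and $N$ epochs. Product $i$ has stock $I_i$, price $p_i\in(0,1]$, and at most one complement $j(i)\ne i$. The arcs $i\to j(i)$ form the *packaging graph*. In each epoch, independently, a class $i$ customer arrives with probability $\lambda_i$, where $\sum_i\lambda_i<1$.

The customer buys product $i$ if it is in stock and is otherwise lost. If both $i$ and $j(i)$ are in stock, the firm offers the package at price $p_i+r$. We call $r\ge0$ the *surcharge*. The customer accepts when an independent *reservation surcharge* $X_i$ is at least $r$. We assume that $X_i$ has finite support in $[0,p_{j(i)}]$. A surcharge above the support amounts to making no offer.

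Put $h_i(v)=\max_{r\ge0}\Pr(X_i\ge r)(r-v)$. With $V_{N+1}=0$, the LS recursion of [11] reads

$$
\begin{aligned}
V_n(\mathbf I)=V_{n+1}(\mathbf I)+\sum_{i:I_i\ge1}\lambda_i\Big[&p_i+V_{n+1}(\mathbf I-\mathbf e_i)-V_{n+1}(\mathbf I)\\
&+\mathbf 1\{I_{j(i)}\ge1\}\,h_i\big(V_{n+1}(\mathbf I-\mathbf e_i)-V_{n+1}(\mathbf I-\mathbf e_i-\mathbf e_{j(i)})\big)\Big].
\end{aligned}\tag{1}
$$

The last term is absent if $i$ has no complement. We write $V=V_1(\mathbf I)$, so that $0\le V\le2N$. By induction on $n$, the value function is additive over the components of the packaging graph.

All data are rational. "Polynomial time" means polynomial in $N$ and the input length, the standard met by the ER decomposition. Logarithms are to base 2.

The source model assumes that the expected margin is unimodal in the price. Our lower bounds on estimating $V$ survive this assumption, by ironing [10]. Let $\mathcal R$ be the least concave majorant of expected surcharge revenue as a function of the purchase probability $y$, and let the surcharge $\mathcal R(y)/y$ be accepted with probability $y$. The margin $\mathcal R(y)-vy$ is concave in $y$, and hence weakly unimodal in the price. Its maximum is still $h_i(v)$, so (1) is unchanged.

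## 3 Lower bounds for the Lost Sales model

### 3.1 The value of one shared unit

We begin with several products that share a complement.

**Definition 1**

A *$(k,T)$-star* has $T$ epochs, one *hub* and $k$ *spokes*, all with price 1. Put $\mu=k^{-9}$ and $\beta=\mu^3$. The hub has one unit, arrival probability $\beta/T$, and no complement. Spoke $i$ has $x_i\in\{0,1\}$ units, arrival probability $\mu/T$, and the hub as its complement. Let $W(x)$ be the optimal expected revenue from the hub's unit, whether sold directly or for a surcharge.

**Proposition 1**

*There is an absolute constant $c>0$ with the following property. Let $k\ge2$ be even, let $A\in\{-2,\dots,2\}^{k\times k}$ and $b\in\{-2,\dots,2\}^k$, and set*

$$
\sigma=ck^{-50},\qquad \Psi(x)=\|Ax-b\|^2+\frac{k^5}{80c}\Big(\sum_i x_i-\frac k2\Big)^2.
$$

*In time polynomial in $k$, one can compute reservation distributions for the spokes and rationals $u_0=O(\beta)$ and $u_1,\dots,u_k=O(\beta\mu)$ such that, for all $T\ge k^{27}$ and $x\in\{0,1\}^k$,*

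$$
W(x)=u_0+\sum_i u_ix_i-\sigma\Psi(x)+O(\sigma/k).\tag{2}
$$

*All implied constants are absolute.*

The hub's own demand makes its opportunity cost fall steadily over the horizon. Two spokes compete for the hub at every level through which this cost passes, and their total interference is essentially the inner product of their functions $h_i$. We reserve one interval of opportunity costs for each row of $A$. The reservation distributions can then store a whole system of equations, although the graph is only a star.

### 3.2 Stock-outs as deadlines

We next let the firm and chance take turns in determining $x$.

**Definition 2**

An instance is *two-level* if all product prices are 1 and each component of its packaging graph consists of:

- a hub with one unit and no complement;
- spokes with one unit each, whose complement is the hub;
- for each spoke, one further product, its *clock*, whose complement is that spoke.

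**Definition 3**

A *game of size $\ell$* is a circuit with at most $\ell$ NAND gates and inputs $a_1,c_1,\dots,a_\ell,c_\ell$. The inputs are set in this order. A player chooses each $a_s$ knowing the earlier bits, and each $c_s$ is a fair coin. The *value* is the largest achievable probability of output 1.

It is PSPACE-hard to distinguish games of value 1 from games of value at most $1/2$. This is the theorem IP = PSPACE [14], in its form with public coins [7] and perfect completeness [6].

**Proposition 2**

*There is a constant $C_0$ with the following property. Given a game of sufficiently large size $\ell$ and an integer $J\ge1$, one can construct, in time polynomial in $\ell$ and $J$, a number $V^*$ and a two-level instance with $J$ components and $J\le N\le J\ell^{C_0}$ such that:*

*a) if the game has value 1, then $V\ge V^*$;*

*b) if the game has value at most $1/2$, then $V\le V^*-N\ell^{-C_0}$.*

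*All numerators and denominators in the instance are bounded by a polynomial in $N$.*

A clock sells quickly and runs out at a predictable time. After that its spoke can no longer be cross-sold, so the stock-out is a deadline for deciding whether to keep the spoke. If the clock's customers seldom accept an offer, chance makes the decision instead. Under emergency replenishment there is no such deadline, because offers continue after a stock-out.

The Exponential Time Hypothesis (ETH) [8] implies that satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $2^{o(n)}$.

**Proposition 3**

*The following statements hold even for two-level instances.*

*a) Unless P = PSPACE, $V$ has no fully polynomial approximation scheme, even when the packaging graph is a single tree.*

*b) For every fixed $\delta>0$, estimating $V$ within $N^{1-\delta}$ is PSPACE-hard. Unless BPP = PSPACE, no randomized polynomial-time policy has expected revenue at least $V-N^{1-\delta}$ on every instance.*

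*c) Under ETH, there is a constant $C$ such that no deterministic polynomial-time algorithm estimates $V$ within $N/(\log N)^C$ on every instance.*

In our normalization, the separable bounds in Proposition 6 of [11] differ by at most $N$. Part b) says that, unless P = PSPACE, no efficiently computable bounds can lower this exponent when the number of products is unrestricted.

## 4 An approximation scheme for any static packaging

The next result shows that part c) has the right form.

**Proposition 4**

*For every instance of Section 2 and every $\varepsilon\in(0,1)$, one can estimate $V$ within $\varepsilon N$ in time $2^{O(\varepsilon^{-25})}$ times a polynomial. Within the same time bound, one can construct and run a randomized policy with expected revenue at least $V-\varepsilon N$. In particular, error $N/(\log N)^{1/25}$ is attainable in polynomial time.*

The algorithm divides the stock of each popular product between direct sales and cross-sales. It enforces the stock limits of heavily requested complements only in expectation, and it cuts the remaining graph into small clusters. These clusters take the place of the single products in the ER decomposition.

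## 5 Summary

Table 1 compares the two responses to a stock-out under static packaging.

| Model | Error attainable in polynomial time | Error not attainable in polynomial time |
|---|---|---|
| ER | 0, by [11] | none |
| LS | $N/(\log N)^{1/25}$ | $N^{1-\delta}$ unless P = PSPACE; $N/(\log N)^C$ under ETH |

*Table 1. Worst-case additive error in estimating the optimal revenue.*

Fixing the packages and keeping the packaging graph shallow do not make the LS model tractable. One unit of one shared complement is enough to couple a large number of pricing decisions.

These are worst-case statements, and they do not conflict with good heuristic performance on a few products. Our hard instances have many products, very unequal arrival rates and specially designed reservation distributions. The exponents are large, and the two powers of $\log N$ do not match. We also leave open whether a fully polynomial scheme exists for the exponential and power reservation functions tested in [11].

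## Appendix

### Proof of Proposition 1

*Step 1: the reservation distributions.* Let $\varphi$ be the third derivative of $v^5(1-v)^5$ on $[0,1]$, and zero elsewhere. Both $\varphi$ and $\varphi'$ vanish at 0 and 1. Three integrations by parts show that $\varphi$ is orthogonal on $[0,1]$ to every quadratic polynomial. Fix an integer $c_1\ge\sup|\varphi''|$, put $\theta=1/(8c_1k^2)$, and define for $v\ge0$

$$
g_i(v)=\tfrac14\big((1-v)^+\big)^2+\theta\sum_{e=1}^kA_{ei}\,\varphi(kv-e+1).
$$

The terms of the sum have supports with disjoint interiors. Thus $g_i$ is continuously differentiable, vanishes on $[1,\infty)$, and satisfies $1/4\le g_i''\le3/4$ almost everywhere on $[0,1]$. In particular, $0\le g_i\le1$ and $-3/4\le g_i'\le0$. For $S=\{i:x_i=1\}$, orthogonality gives

$$
\int_0^1\Big(\sum_{i\in S}g_i\Big)^2=\frac{|S|^2}{80}+\kappa\|Ax\|^2,\qquad \kappa=\frac{\theta^2}{k}\int_0^1\varphi^2=ck^{-5}.\tag{3}
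$$

This defines the rational constant $c$, and $\sigma=\beta\mu^2\kappa$.

For $a=0,\dots,\mu^{-1}-1$, write the tangent to $g_i$ at $a\mu$ as $v\mapsto y_a(r_a-v)$. By strict convexity, the $y_a\in(0,3/4]$ decrease and the $r_a\in(0,1]$ increase. Let $X_i$ take the values 0 and $\beta r_a$, with $\Pr(X_i\ge\beta r_a)=y_a$. These numbers have numerators and denominators polynomial in $k$.

For $v\ge0$, the function $\hat h_i(v)=h_i(\beta v)/\beta$ is the maximum of zero and these tangents. Hence $|\hat h_i-g_i|\le\mu^2$, and $v+\hat h_i(v)$ is 1-Lipschitz.

*Step 2: an approximate solution of the recursion.* Let $\beta U_t(S)$ be the optimal revenue from the hub's unit when $t$ epochs remain and the spokes in $S$ are in stock. Then $U_0=0$ and

$$
U_{t+1}(S)=\frac1T+\Big(1-\frac{\beta+|S|\mu}{T}\Big)U_t(S)+\frac\mu T\sum_{i\in S}\Big[U_t(S\setminus i)+\hat h_i\big(U_t(S\setminus i)\big)\Big].\tag{4}
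$$

The right side is nonexpansive in the maximum norm on nonnegative vectors $U_t$.

For $\tau\in[0,1]$, put $G_i(\tau)=\int_0^\tau g_i$ and $G_S=\sum_{i\in S}G_i$, and define

$$
Q_S(\tau)=\int_0^\tau\sum_{i\in S}\big(g_i'\,G_{S\setminus i}-G_i\big),\qquad f_S(\tau)=\tau+\mu G_S(\tau)+\mu^2Q_S(\tau).
$$

Since $0\le G_S\le k$ and $|Q_S(\tau)|\le k^2\tau$, we have $0\le f_S\le2$. For $i\in S$, these bounds and Taylor's formula for $g_i$ give

$$
f_{S\setminus i}-f_S=-\mu G_i+O(k^2\mu^2),\qquad
\hat h_i(f_{S\setminus i})=g_i+\mu g_i'G_{S\setminus i}+O(k^2\mu^2),
$$

where $f$, $G$, $g_i$ and $g_i'$ are evaluated at $\tau$. Multiplying by $\mu$, summing over $i$ and using $\beta=\mu^3$, we obtain

$$
f_S'=1-\beta f_S+\mu\sum_{i\in S}\big[f_{S\setminus i}-f_S+\hat h_i(f_{S\setminus i})\big]+O(k^3\mu^3).
$$

The derivative $f_S'$ is $O(1)$-Lipschitz, and $1/T\le\mu^3$. Therefore the numbers $f_S(t/T)$ satisfy (4) with an error of $O(k^3\mu^3/T)$ per step. As $f_S(0)=0$, nonexpansiveness yields

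$$
W(x)=\beta f_S(1)+O(\beta k^3\mu^3)=\beta f_S(1)+O(\sigma/k).
$$

*Step 3: the quadratic term.* Since $g_i(1)=G_l(0)=0$, integration by parts gives $\int_0^1g_i'G_l=-\int_0^1g_ig_l$. Hence

$$
Q_S(1)=-\int_0^1\Big(\sum_{i\in S}g_i\Big)^2+\sum_{i\in S}\int_0^1(g_i^2-G_i).
$$

By (3), the first integral differs from $\kappa\Psi(x)$ by an affine function of $x$. Collecting terms gives (2), with

$$
u_0=\beta+\beta\mu^2\Big(\frac{k^2}{320}+\kappa\|b\|^2\Big),\qquad
u_i=\beta\mu G_i(1)+\beta\mu^2\Big(\int_0^1(g_i^2-G_i)-\frac k{80}-2\kappa(A^\top b)_i\Big).\quad\blacksquare
$$

### Proof of Proposition 2

*Step 1: from the game to equations.* Set

$$
R=2\ell+1,\qquad K=12(R+1)\ell,\qquad q=\frac1{2RK},\qquad L=\ell/q.
$$

We introduce binary variables in $R$ rounds. For $s\le\ell$, round $2s-1$ has one *decision variable*, representing $a_s$. Round $2s$ has $L$ *chance variables*, whose parity represents $c_s$. Extend the circuit with $O(\ell L)$ NAND gates that compute these parities.

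For each gate with inputs $y,y'$, put two decision variables $w,w'$ in round $R$, where $w$ represents the gate's output, and impose

$$
y+y'+2w-w'=2.
$$

This equation has a binary solution $w'$ exactly when $w=\mathrm{NAND}(y,y')$. Add an equation setting the circuit's output to 1. Finally, double the number of variables by adding round $R$ decision variables that appear in no equation.

Let $k$ be the total number of variables, so that $L\le k=O(\ell^5)$. After adding zero rows, the system is $Ax=b$ with $A$ and $b$ as in Proposition 1. If the circuit accepts the inputs given by the first $R-1$ rounds, the last round can be chosen so that $Ax=b$ and $\sum_ix_i=k/2$. In that case $\Psi(x)=0$. If the circuit rejects, then $\Psi(x)\ge1$ for every choice of the last round.

*Step 2: the instance.* Put

$$
T=Jk^{50},\qquad t_s=(2s+1)kKJ\quad(0\le s\le R),\qquad N=t_R+T.
$$

Since $(2R+1)K\le L\le k$, we have $t_R\le k^2J$ and $N\le2Jk^{50}$.

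A component contains the hub and spokes of the $(k,T)$-star of Proposition 1, with one unit each. Spoke $i$ represents variable $i$. Its clock has arrival probability $1/(2kJ)$ and stock $sK$, where $s$ is the variable's round.

Let $\nu=1-(1-\mu/T)^T$, and let $z_i$ be $\nu+u_i$ rounded to the nearest multiple of $k^{-52}$. Put $M=\mu/2$. For large $\ell$,

$$
M\le z_i\le2\mu,\qquad \sigma\max_x\Psi(x)=O(k^{-43})\le M.\tag{5}
$$

Customers of a decision variable's clock have reservation surcharge $z_i$. Customers of a chance variable's clock have reservation surcharge $z_i+M$ with probability $q$, and 0 otherwise.

The instance consists of $J$ copies of this component. Its arrival probabilities sum to $1/2+(k\mu+\beta)k^{-50}<1$, and its data are polynomially bounded. By additivity, it suffices to analyze one component.

*Step 3: good arrival sequences.* Call the sequence of arrivals in the first $t_R$ epochs *good* if:

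- no hub or spoke customer arrives;
- each round $s$ clock has fewer than $sK$ customers by epoch $t_{s-1}$, and at least $sK$ by epoch $t_s$.

The two counts have means $(s-\frac12)K$ and $(s+\frac12)K$. By Chernoff's bound, each requirement on a clock fails with probability at most $\exp(-K/(12(R+1)))=e^{-\ell}$. The sequence is therefore bad with probability at most

$$
2ke^{-\ell}+t_R(k\mu+\beta)/T=O(k^{-56}).
$$

A component holds $O(k^2)$ units, each earning at most 1. Bad sequences thus affect its expected revenue by $O(k^{-54})=O(\sigma/k)$.

From now on, fix a good sequence. Draw a reservation surcharge for every clock customer, whether or not an offer is made. These draws are independent of each other and of the arrivals.

After epoch $t_R$, all clocks are empty and the hub is in stock. Let $x$ be the vector of spoke inventories at that time, and let $r_i$ be the surcharge paid for spoke $i$ if it was sold. The optimal revenue from then on is $\nu\sum_ix_i+W(x)$. By (2), a policy that continues optimally after $t_R$ has conditional expected revenue

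$$
\Gamma_0+\mathbb E\Big[\sum_{i:x_i=0}(r_i-z_i)-\sigma\Psi(x)\Big]+O(\sigma/k),\tag{6}
$$

where $\Gamma_0$ is the total clock stock plus $u_0+\sum_iz_i$.

For a chance variable $i$ in round $s$, let $B_i$ indicate that one of the first $sK$ customers of its clock has a positive reservation surcharge. Then $\mathbb EB_i=1-(1-q)^{sK}$. Define the computable number $\Gamma=\Gamma_0+M\sum_i\mathbb EB_i$, which does not depend on the arrival sequence.

*Step 4: games of value 1.* Always quote $z_i+M$ for a chance spoke. It is then sold exactly when $B_i=1$.

For a decision spoke in round $s$, make no offer until a customer takes its clock's last unit. This happens after $t_{s-1}$, when the variables of all earlier rounds are final and known. Sell the spoke for $z_i$ if its variable should be 0, and otherwise keep it. Follow a winning strategy of the game, and choose round $R$ as in Step 1.

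A strategy of value 1 wins against every sequence of coins, so $\Psi(x)=0$. By (6), the component has value at least $\Gamma-O(\sigma/k)$.

*Step 5: games of value at most $1/2$.* Take a deterministic optimal policy. Obtain $\tilde x$ from $x$ by replacing each chance coordinate with $1-B_i$.

A decision spoke contributes at most 0 to the sum in (6). A chance spoke contributes at most $MB_i-M\mathbf 1\{x_i\ne\tilde x_i\}$. Indeed, when $B_i=1$ it contributes at most $M$ if sold and 0 if kept. When $B_i=0$ it contributes 0 if kept, and it can be sold only at surcharge 0, which contributes $-z_i\le-M$. Since $\Psi\ge0$, (5) gives, for every realization,

$$
\sum_{i:x_i=0}(r_i-z_i)-\sigma\Psi(x)\le M\sum_iB_i-\sigma\Psi(\tilde x).\tag{7}
$$

The firm may learn some of the $B_i$ early. We show that it learns almost nothing about their parity. Let $\mathcal F_s$ be generated by all reservation surcharges drawn through epoch $t_s$. The coordinates of $\tilde x$ in rounds up to $s$ are $\mathcal F_s$-measurable.

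Consider a chance variable $i$ in round $s$. With probability at least $1-RKq=1/2$, its clock has had no positive draw by $t_{s-1}$. At least one of the first $sK$ customers is still to come, so in that case $q\le\Pr(B_i=1\mid\mathcal F_{s-1})\le1/2$. Hence

$$
\mathbb E\,\big|\mathbb E[(-1)^{B_i}\mid\mathcal F_{s-1}]\big|\le1-q.
$$

Different clocks have independent draws. The parity $\xi$ of the round $s$ coordinates of $\tilde x$ therefore satisfies

$$
\mathbb E\,\big|\mathbb E[(-1)^\xi\mid\mathcal F_{s-1}]\big|\le(1-q)^L\le e^{-\ell}.
$$

Now follow the value of the remaining game as the bits represented by $\tilde x$ are revealed. A player's bit cannot increase it. A coin increases its conditional expectation by at most $|\mathbb E[(-1)^\xi\mid\mathcal F_{s-1}]|$. The circuit thus accepts with probability at most $1/2+\ell e^{-\ell}$, and $\mathbb E\Psi(\tilde x)\ge1/2-\ell e^{-\ell}$. By (6) and (7), the component has value at most $\Gamma-\sigma/2+O(\sigma/k)$.

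For large $\ell$, the error terms in Steps 4 and 5 are each below $\sigma/8$. Take $V^*=J(\Gamma-\sigma/8)$. The gap between the two cases is at least $J\sigma/4\ge cNk^{-100}/8$. Since $k=O(\ell^5)$, a sufficiently large constant $C_0$ satisfies the statement. $\blacksquare$

### Proof of Proposition 3

a) Apply Proposition 2 with $J=1$. Since $V\le2N$, relative error $\ell^{-C_0}/5$ distinguishes its two cases.

b) Take $J=\ell^{\lceil(C_0+1)/\delta\rceil}$. The reduction is polynomial, and $N^{1-\delta}\le N\ell^{-C_0-1}$, so an estimate with this error distinguishes the cases. Now suppose a policy has the stated guarantee. Its revenue lies in $[0,2N]$, so polynomially many simulations estimate its mean within $N\ell^{-C_0}/4$ with probability at least $2/3$. This also distinguishes the cases.

c) A 3-CNF formula with $n$ variables and distinct clauses gives a game of size $\ell=O(n^3)$ that ignores its coins. The value is 1 if the formula is satisfiable and 0 otherwise. Take $J=2^{\lceil\ell^{1/4}\rceil}$ and $C=4C_0+4$. Then $N/(\log N)^C\le N\ell^{-C_0-1}$. The assumed algorithm would decide satisfiability in time $2^{O(n^{3/4})}$, contradicting ETH. $\blacksquare$

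### Proof of Proposition 4

Define the *demand* $d_j=N\lambda_j$ and the *load* $D_j=d_j+\sum_{i:j(i)=j}d_i$. Then $\sum_jd_j\le N$ and $\sum_jD_j\le2N$. We always discard products with no initial stock, together with their customers and arcs. We also discard arcs out of products without customers. Neither convention changes $V$ or increases a load.

To *split* product $j$ is to replace it by two products of price $p_j$. The *source* has stock $a=\min(I_j,\lceil d_j\rceil)$ and keeps the customers and the outgoing arc. The *sink* has stock $I_j-a$ and keeps the incoming arcs.

**Lemma A1**

*The absolute change in $V$ is at most:*

*a) $d_j$, when the arc out of $j$ is removed;*

*b) $2d_j$, when class $j$ customers are removed;*

*c) $2D_j^2/I_j$, when the stock of $j$ is made infinite;*

*d) $2(\sqrt{d_j}+1)$, when $j$ is split.*

*In each case, any policy for either instance can be imitated in the other with at most this expected loss.*

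**Proof of Lemma A1**

Run the given policy on a virtual copy of its instance, fed by the real customers. Simulate any customers or responses that the real instance lacks. In the real instance, copy the virtual offers whenever possible and make no others.

Every unmodified product always has at least as much real stock as virtual stock. Indeed, a real sale without a virtual counterpart must be a direct sale of a product whose virtual stock is zero. So only transactions involving $j$ can be missed, and each transaction is worth at most 2.

a) At most one surcharge is missed per class $j$ customer.

b) If the real instance lacks class $j$, only that class's transactions are missed. If the virtual instance lacks it, each real class $j$ customer displaces at most one cross-sale.

c) Nothing is missed if the real stock is infinite. In the other direction, let $Y$ count the customers whose requested product is $j$ or has complement $j$. At most $(Y-I_j)^+\le Y(Y-1)/I_j$ transactions are missed. As $Y$ is binomial with mean $D_j$, we have $\mathbb EY(Y-1)\le D_j^2$.

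d) Suppose first that the virtual instance is the split one. Nothing is missed until its source is empty. After that, each missed cross-sale can be matched to an extra direct sale at price $p_j$, which is at least the surcharge. There is no loss.

Now suppose that the real instance is the split one. Let $\Lambda$ be the number of class $j$ customers. Let $f$ and $y$ be the numbers of virtual direct sales and cross-sales of $j$, so that $f\le\Lambda$ and $f+y\le I_j$.

If $y\le I_j-a$, all cross-sales of $j$ are copied, and $(f-a)^+\le(\Lambda-\lceil d_j\rceil)^+$ class $j$ transactions are missed.

If $y>I_j-a$, then $f<a$, so all class $j$ transactions are copied. At most $a-f$ cross-sales are missed, and there are $\min(\Lambda,a)-f$ extra direct sales. The loss is at most $(a-\Lambda)^+\le(\lceil d_j\rceil-\Lambda)^+$.

The expected loss is therefore at most $2\,\mathbb E|\Lambda-\lceil d_j\rceil|\le2(\sqrt{d_j}+1)$. $\blacksquare$

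It suffices to achieve error $O(\varepsilon N)$ when $1/\varepsilon\ge2$ is an integer. Put $H=\varepsilon^{-10}$ and $\Delta=\varepsilon^{-12}$.

*Step 1: remove minor classes.* Remove class $j$ whenever $d_j<\varepsilon D_j$ in the original instance. This changes $V$ by at most $4\varepsilon N$. Every product that still has customers satisfies $d_j\ge\varepsilon D_j$.

*Step 2: split popular products.* Split every product with $d_j\ge\varepsilon^{-2}$. This changes $V$ by at most $\sum4\sqrt{d_j}\le4\varepsilon N$. Loads henceforth refer to the resulting instance. A product with customers is now either a source, with $D_j=d_j$, or has $D_j<\varepsilon^{-3}$.

Call a product *heavy* if it has no customers and $D_j\ge H$. There are at most $N/H$ heavy products. Call a source *free* if its complement is heavy or absent. Call every other product *small*. Every small product has load below $H$. For a small source, this holds because its demand is part of the load of a complement that is neither heavy nor a source.

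*Step 3: relax ample stock.* Give infinite stock to each small product with $D_j\le\varepsilon I_j$. This changes $V$ by at most $4\varepsilon N$.

Call the remaining small products *active*. They satisfy $1\le I_j<D_j/\varepsilon$. Hence there are at most $2N/\varepsilon$ of them, each has stock below $\varepsilon^{-11}$, and each one with customers has $d_j>\varepsilon^2$. In the subgraph induced by the active products, all in-degrees are thus at most $H/\varepsilon^2=\Delta$.

*Step 4: form clusters.* In each component of this subgraph with more than $\Delta$ vertices, remove one arc of the cycle, if there is one. The result is a tree directed toward its root. While it has a proper rooted subtree with at least $\Delta$ vertices, detach a minimal such subtree.

Each resulting component of the subgraph, called a *cluster*, has at most $1+\Delta(\Delta-1)\le\Delta^2$ products. It therefore has $2^{O(\varepsilon^{-25})}$ inventory states. At most $2(2N/\varepsilon)/\Delta$ arcs are removed, each at a cost below $H$. This changes $V$ by at most $4\varepsilon N$. Let $V'$ be the value of the instance now obtained, so that $|V-V'|\le16\varepsilon N$.

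*Step 5: solve a linear program.* Group the customer classes into *blocks*. The block of a cluster contains the classes of its own products and the classes of infinite-stock products whose complement lies in the cluster. Every other class forms a singleton block. Apart from the stock of heavy products, an arrival affects only the state of its own block.

Surcharges may be restricted to support points and "no offer". Describe each cluster block by the usual state-action probabilities of its finite-horizon decision process, treating heavy products as always available. In a singleton block, the number of opportunities to make an offer does not depend on the policy. Its expected revenue and sales are thus linear in the average distribution of its surcharges, which we use as its variables.

Maximize total expected revenue, subject to the flow constraints and to the requirement that the expected sales of each heavy product $j$ be at most $I_j$. This linear program has size $2^{O(\varepsilon^{-25})}$ times a polynomial. Every policy induces a feasible solution, so its optimum $\bar V$ is at least $V'$.

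An optimal solution gives a randomized Markov policy for each cluster block and independent, identically distributed surcharges for each singleton block. Run these policies with unlimited heavy stock, and let $Z_j$ be the sales of heavy product $j$. The expected revenue is $\bar V$, and $\mathbb EZ_j\le I_j$. Heavy products have no customers, so enforcing their stock limits affects no other inventory. It loses at most

$$
\sum_j\mathbb E(Z_j-I_j)^+\le\sum_j\sqrt{\operatorname{Var}Z_j}.\tag{8}
$$

A cluster is connected and has out-degrees at most one, so at most one arc leaves it. If that arc enters a heavy product, its tail is not a source, since such a source would be free. The tail therefore has load below $\varepsilon^{-3}$ and stock below $\varepsilon^{-4}$. It follows that every block sells to at most one heavy product's account, and that a cluster block sells fewer than $\varepsilon^{-4}$ units of that product. Let $w_j$ be the total demand of the blocks that can sell heavy product $j$. Then $\sum_jw_j\le N$.

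Regard the class, reservation surcharge and randomization of each epoch as one independent input. Let $Z_j^{(n)}$ be the value of $Z_j$ after input $n$ is redrawn. Only the blocks of the old and new classes are affected. The heavy sales of a singleton block change by at most 1, and those of a cluster block by at most $\varepsilon^{-4}$. Thus $|Z_j-Z_j^{(n)}|\le2\varepsilon^{-4}$, and the difference is nonzero with probability at most $2w_j/N$. The Efron-Stein inequality [16] gives

$$
\operatorname{Var}Z_j\le\tfrac12\sum_{n=1}^N\mathbb E\big(Z_j-Z_j^{(n)}\big)^2\le4\varepsilon^{-8}w_j.
$$

By the Cauchy-Schwarz inequality, (8) is at most $2\varepsilon^{-4}\sqrt{N\cdot N/H}=2\varepsilon N$.

Hence $V'\le\bar V\le V'+2\varepsilon N$, and $|\bar V-V|\le18\varepsilon N$. Imitating the constructed policy back through Steps 4 to 1, as in Lemma A1, gives a policy for the original instance with expected revenue at least $V-34\varepsilon N$. Rescaling $\varepsilon$ proves the first two claims, and taking $\varepsilon=(\log N)^{-1/25}$ proves the last. $\blacksquare$
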